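# The Frontier of Knowledge Compilation for Path and Matching Constraints in Neurosymbolic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic neurosymbolic techniques usually compile their prior knowledge into `DNNF` or `d-DNNF` circuits. The complexity map of Ledaguenel, Hudelot and Khouadjia shows that this succeeds for simple paths in acyclic digraphs and fails for matchings in grids. We locate the frontier in both cases. Simple paths on a class of digraphs closed under butterfly minors can be compiled if and only if the class has bounded directed treewidth. Tractability extends beyond this frontier: we give an extension of the acyclic language on which counting, optimization and enumeration are all tractable, although no polynomial-size `DNNF` exists. For matchings, every graph of treewidth $k$ and maximum degree at most $\Delta$ needs a `DNNF` of size $2^{\Omega(k/\min(\Delta,\sqrt{\log k}))}$, and we construct graphs that attain this bound for all $k,\Delta\ge3$. In particular, the familiar $2^{\Omega(k)}$ lower bound is false without a degree assumption.

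**Keywords:** Neurosymbolic, Probabilistic reasoning, Knowledge compilation, Treewidth

## 1 Introduction

In informed classification, a neural network assigns a probability to each label, and prior knowledge specifies the valid combinations of labels. Training and prediction then require **probabilistic reasoning** about that knowledge. The usual approach is to compile the knowledge once into a circuit, so the size of this circuit decides whether a technique scales.

Ledaguenel, Hudelot and Khouadjia [1] drew a **complexity map** of the languages used for this purpose. Two of their main results concern constraints on graphs. Simple paths in acyclic digraphs can be efficiently compiled to `d-DNNF`, whereas reasoning on general digraphs is intractable. Matchings cannot be compiled to `DNNF`, although optimization over them is tractable.

These results leave open where compilation stops working. For paths, the map has no entry between acyclic and arbitrary digraphs. For matchings, the proof uses grids and a lower bound of Amarilli et al. [2] that requires bounded degree. For arbitrary graphs of treewidth $k$, published tools give the lower bound $2^{\Omega(k/\mathrm{polylog}\,k)}$ through sparsification [3], against an upper bound exponential in $k$.

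Sections 2 and 3 give the definitions and the facts we use. Section 4 presents the refined map, and Section 5 contains the longer proofs. We discuss earlier work in Section 6 and open questions in Section 7.

Our contributions are as follows. First, we determine the optimal lower bound for matchings as a function of treewidth and degree, up to a constant factor in the exponent (Theorem 5). The matching upper bound uses circuits that choose their decomposition according to the input, and that are smaller than $2^{ck}$ for every $c>0$ once $k$ and $\Delta$ are large. Second, we classify all butterfly-minor-closed classes of digraphs by the compilability of their simple paths (Theorem 3). Finally, [1] shows that compilation misses tractable cases of optimization. We show that, among path constraints, it also misses tractable cases of counting (Theorem 4).

## 2 Preliminaries

Logarithms are in base 2, and all implicit constants are absolute.

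### 2.1 Graph theory

For an undirected graph $G=(V,E)$ and $U\subseteq V$, let $\delta(U)$ be the set of edges with exactly one endpoint in $U$. For edge weights $x$, let $x(F)=\sum_{e\in F}x_e$. We use two standard facts about **treewidth**.

- A graph with $n$ vertices and treewidth $k$ has a vertex partition $(L,Z,R)$ with $|Z|\le k+1$, with $|L|,|R|\le 2n/3$, and with no edge between $L$ and $R$ [4].
- A graph of treewidth at least $k$ has a **bramble** that cannot be hit by $k$ vertices [5]. A bramble is a family of connected vertex sets, any two of which intersect or are joined by an edge.

In a digraph, a **total path** is a simple path from a source to a sink. A **butterfly minor** is obtained by deleting vertices and edges, and by contracting edges that are the only edge leaving their tail or the only edge entering their head.

The **cylindrical grid** of order $k$ has vertices $(i,j)$, with ring $i\in\{0,\dots,k-1\}$ and column $j\in\mathbb Z_{2k}$. Its edges are $(i,j)\to(i,j+1)$, together with $(i,j)\to(i+1,j)$ for even $j$ and $(i+1,j)\to(i,j)$ for odd $j$.

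Acyclic digraphs have **directed treewidth** 0. We need only two properties of this parameter.

- **(D1)** If $D$ has directed treewidth at most $k$, then for each vertex set $Y$ there is a set $Z$ with $|Z|\le k+1$ such that no strong component of $D-Z$ contains more than half of $Y$. Otherwise the majority components would form a haven of order $k+2$, which [6, (3.1)] excludes.
- **(D2)** There is a function $f$ such that every digraph of directed treewidth at least $f(k)$ has the cylindrical grid of order $k$ as a butterfly minor [7].

### 2.2 Knowledge representation

The theories we consider have one variable per edge, and a state is a set of edges. An `SPath` theory accepts the total paths of a digraph, and `ASPath` is its acyclic fragment. The `Match` theory $\kappa_G$ accepts the matchings of a simple graph $G$.

A `DNNF` is a circuit of $\land$- and $\lor$-nodes over literals and constants, in which the children of each $\land$-node have disjoint sets of variables [8]. It is a `d-DNNF` if no state satisfies two children of the same $\lor$-node. Its size $|C|$ is its number of wires, and $\mathrm{var}(g)$ is the set of variables below the node $g$.

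### 2.3 Probabilistic reasoning

Let $\mathbf p$ be a vector of rational probabilities in $(0,1)$, and put $\lambda_e=p_e/(1-p_e)$. Conditioning independent variables on a satisfiable theory $\kappa$ gives the distribution $\mathcal P(\cdot\mid\mathbf p,\kappa)$. It assigns probability $\prod_{e\in\mathbf y}\lambda_e/\mathsf Z$ to each accepted state $\mathbf y$, where $\mathsf Z$ is the sum of these products.

The four problems of [1] ask for the probability of $\kappa$ (`PQE`), the entropy of the conditioned distribution (`EQE`), its mode (`MPE`), and the accepted states whose probability exceeds a threshold (`ThreshEnum`). Tractable means solvable in polynomial time, measured in the input and output size for enumeration.

## 3 Knowledge compilation

A language can be **compiled** to a target language if its theories have equivalent target circuits of polynomial size. It can be **efficiently compiled** if these circuits can be built in polynomial time. All four problems are tractable on `d-DNNF` (see [1]). Fixing variables increases neither `DNNF` size nor `d-DNNF` size.

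A **balanced rectangle** is a set of states $\mathcal A_1\times\mathcal A_2$, where $\mathcal A_1$ and $\mathcal A_2$ are sets of assignments to the two parts of a partition of the variables, each part containing at least a third of them. The states accepted by a `DNNF` $C$ on variables $\mathbf Y$ are a union of $O(|C|\cdot|\mathbf Y|)$ balanced rectangles, whose partitions may differ [9].

If $G$ has treewidth $k$, then $\kappa_G$ has a `d-DNNF` of size $2^{O(k)}|V|$, by the standard dynamic program. For each node of a nice tree decomposition and each subset of its bag, one gate accepts the matchings of the edges introduced below that cover exactly this subset of the bag.

## 4 A complexity map

Table 1 summarizes the results, with $\mu=\min(\Delta,\sqrt{\log k})$.

| Constraints | In [1] | Here |
|---|---|---|
| Compilable simple paths | acyclic digraphs | exactly the butterfly-minor-closed classes of bounded directed treewidth, among such classes |
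| Tractable simple paths without a small `DNNF` | no example | `FSPath`, for all four problems |
| `DNNF` lower bound for matchings | grids, using bounded degree | $2^{\Omega(k/\mu)}$ for every graph, optimal for all $k,\Delta\ge3$ |

*Table 1: Refinements of the complexity map.*

### 4.1 Simple path constraints

**Proposition 1.** *An `SPath` theory with $n$ vertices and directed treewidth at most $k$ can be compiled to `d-DNNF` in time $n^{O(k+1)}$.*

*Proof idea.* We split the vertices recursively into sets that every simple path enters $O(k+1)$ times, and record the ends of its segments in each set. The complete proof is in Section 5.1.

For $m\ge1$, take the cylindrical grid of order $2m+3$, which has $\ell=4m+6$ columns. Delete its first and last rings, except for $s=(0,0)$ and $t=(2m+2,\ell-2)$, and call the result $\Gamma_m$. It has $\Theta(m^2)$ edges, its only source is $s$, and its only sink is $t$.

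**Proposition 2.** *Every `DNNF` for the total paths of $\Gamma_m$ has size $2^{\Omega(m)}$.*

*Proof idea.* We modify a spiral by random local detours. Every balanced rectangle constrains $\Omega(m)$ of them. The complete proof is in Section 5.2.

**Theorem 3.** *For a class $\mathcal D$ of digraphs closed under butterfly minors, the following are equivalent:*

1. *`SPath` restricted to $\mathcal D$ can be compiled to `DNNF`;*
2. *it can be efficiently compiled to `d-DNNF`;*
3. *$\mathcal D$ has bounded directed treewidth.*

*Proof.* Proposition 1 shows that 3 implies 2, and 2 clearly implies 1. If 3 fails, then $\mathcal D$ contains every cylindrical grid by (D2), hence every $\Gamma_m$. Then 1 fails by Proposition 2. ∎

Let `FSPath` be the fragment of `SPath` whose theories have one source and one sink, and in which every total path shares a vertex with every cycle. Like determinism in `d-DNNF`, this condition is a promise. `ASPath` embeds in `FSPath` by merging all sources and merging all sinks, which may create harmless parallel edges.

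**Theorem 4.** *`FSPath` is `MPE`, `ThreshEnum`, `PQE` and `EQE`-tractable, but cannot be compiled to `DNNF`.*

*Proof.* Merge the source and the sink into one vertex $o$, so that total paths become the cycles through $o$. By the promise, a set of vertex-disjoint cycles that covers $o$ consists of a single cycle.

Let $A$ be the adjacency matrix with weights $\lambda_e$, and let $J$ be the identity matrix with its entry at $o$ set to zero. The expansion of $\det(J-A)$ sums the weights of all sets of disjoint cycles covering $o$, with a factor $-1$ per cycle. Hence $\mathsf Z=-\det(J-A)$, and `PQE` is solved by $\mathsf Z\prod_e(1-p_e)$. The marginal probability of an edge $e$ is $\pi_e=1-\mathsf Z|_{\lambda_e=0}/\mathsf Z$. The entropy is $\log\mathsf Z-\sum_e\pi_e\log\lambda_e$, which solves `EQE`.

Next form a bipartite graph with two copies $v',v''$ of each vertex. It has an edge $u'v''$ of weight $\log\lambda_e$ for each edge $e=(u,v)$, and an edge $v'v''$ of weight 0 for each $v\ne o$. Its perfect matchings correspond to the sets of disjoint cycles covering $o$, hence to total paths. So `MPE` is an assignment problem, even when some edges are forced or forbidden. Polynomially many bits of each logarithm suffice to compare the rational products involved. For `ThreshEnum`, branch on the variables and discard every branch whose best path misses the threshold. This gives polynomial delay.

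Finally, draw $\Gamma_m$ in the plane with concentric rings. Every cycle uses a ring edge, and all ring edges turn in the same direction. Every cycle therefore has nonzero winding number and separates $s$ from $t$. By planarity it meets every total path. So $\Gamma_m$ belongs to `FSPath`, and Proposition 2 applies. ∎

### 4.2 Matching constraints

Call a circuit **sound** for $G$ if it accepts only matchings. It need not accept all of them.

**Theorem 5.** *There is a constant $c>0$ with the following property. Let $k,\Delta\ge3$ and $\mu=\min(\Delta,\sqrt{\log k})$.*

*(a) For every graph $G$ of treewidth at least $k$ and maximum degree at most $\Delta$, there is a vector $\mathbf p$ such that every sound `DNNF` $C$ satisfies*
$$\mathcal P(C\mid\mathbf p,\kappa_G)\le(|C|+1)\,2^{-ck/\mu}.$$
*In particular, every `DNNF` equivalent to $\kappa_G$ has size at least $2^{ck/\mu}-1$.*

*(b) There is a graph $G$ of treewidth $k$ and maximum degree at most $\Delta$ such that $\kappa_G$ has a `DNNF` of size $2^{O(k/\mu)}$ and a `d-DNNF` of size $2^{O(k\log(2\mu)/\mu)}$.*

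*Proof idea.* For (a), we find a random matching that is very likely to cross any given balanced cut. For (b), we build a graph with many cut directions. Each of these cuts has many edges, but every matching uses few edges of at least one of them. The complete proofs are in Sections 5.3 and 5.4.

**Corollary 6.** *Consider `Match` on a class of graphs, writing $n$ for the number of vertices and $k$ for the treewidth. It can be compiled to `DNNF` if $k=O(\log n)$. It cannot if $k/(\log n\sqrt{\log\log n})$ is unbounded. Neither threshold can be improved.*

*Proof.* The two claims follow from Section 3 and Theorem 5(a). By (a), no class of subcubic graphs with $k/\log n$ unbounded can be compiled, so the first threshold is sharp. For the second, take the graphs of (b) with $\Delta\ge\sqrt{\log k}$, and add isolated edges until $\log n=\Theta(k/\sqrt{\log k})$. The new variables are unconstrained. This class can be compiled, and it has $k=\Theta(\log n\sqrt{\log\log n})$. ∎

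## 5 Proofs

### 5.1 Simple paths: upper bound

We prove Proposition 1. Loops lie on no simple path, so we set their variables to false and ignore them. A **segment** of a path in a vertex set $A$ is a maximal subpath contained in $A$. Put $w=3k+7$.

**Decomposition.** We build a binary tree with leaf set $V$ such that every simple path has at most $w$ segments in the leaf set of each node. The recursion handles pairs $(S,Y)$ with $|Y|\le2k+4$, where $S$ is a strong component of $D-Y$ or $(S,Y)=(V,\emptyset)$. In both cases, a path of $D-Y$ with both ends in $S$ stays in $S$. A singleton $S$ becomes a leaf.

Otherwise, find $Z$ as in (D1) by exhaustive search, and add a vertex of $S$ to obtain $Z'$. Let $S_1,\dots,S_h$ be the strong components of $D[S\setminus Z']$, in topological order. They are also strong components of $D-(Y\cup Z')$.

Let $K_i$ be the strong component of $D-Z$ containing $S_i$, and put $Y_i=(Y\cap K_i)\cup Z'$. Then $|Y_i|\le 2k+4$. The strong component of $D-Y_i$ containing $S_i$ lies in $K_i$, so it avoids $Y\cup Z'$ and equals $S_i$. We can therefore recurse on $(S_i,Y_i)$. We join the resulting trees one at a time, in order, and then add the vertices of $S\cap Z'$ one at a time.

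Let $A$ be a set created by these joins. Consider a path with both ends in $A$ and a nonempty interior outside $A$, and suppose that its interior avoids $Y\cup Z'$. The path then stays in $S$, and its interior lies in $S\setminus(Z'\cup A)$. So $A=S_1\cup\dots\cup S_i$ for some $i<h$, and the path leaves and re-enters $A$ within $S\setminus Z'$. This contradicts the topological order.

Each gap between consecutive segments of a simple path thus contains its own vertex of $Y\cup Z'$. There are at most $|Y\cup Z'|+1\le w$ segments.

**Circuit.** Let $A$ be a node of the tree and $\tau$ a set of at most $w$ ordered pairs of vertices of $A$. The gate $g(A,\tau)$ is defined on the edges inside $A$. It accepts the edge sets of systems of vertex-disjoint simple paths, with one $u$–$v$ path for each $(u,v)\in\tau$, that have at most $w$ segments in each descendant of $A$. A pair $(v,v)$ stands for a one-vertex path. At a leaf, both possible gates are $\top$.

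If $A$ has children $A_1$ and $A_2$, set
$$g(A,\tau)=\bigvee_{(\tau_1,\tau_2,F)}g(A_1,\tau_1)\land g(A_2,\tau_2)\land[F],$$
where the term $[F]$ selects exactly $F$ among the edges between $A_1$ and $A_2$. The disjunction ranges over the triples for which $F$ links the pairs of $\tau_1\cup\tau_2$ into exactly the pairs of $\tau$. This means that each edge of $F$ goes from the end of one pair to the start of another, each start and each end is used at most once, and no cycle is formed. In particular $|F|\le2w$.

Linking two systems in this way gives a system for $\tau$. Conversely, $\tau$ and an accepted edge set determine the system, hence its segments in $A_1$ and $A_2$, hence the triple. So the formula is correct and the disjunction is deterministic. The conjunctions are decomposable.

The output is the disjunction of $g(V,\{(s,t)\})$ over sources $s$ and sinks $t\ne s$. It is deterministic because a path determines its ends. The construction takes time $n^{O(w)}$. ∎

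### 5.2 Simple paths: lower bound

We prove Proposition 2.

**The spiral and its detours.** The base path $P_0$ starts with $s,(1,0),(2,0)$. For $a=1,\dots,m$, it follows ring $2a$ from column 0 to column $\ell-2$ and moves to $(2a+1,\ell-2)$. If $a<m$, it continues through $(2a+1,\ell-1)$ and $(2a+1,0)$ to $(2a+2,0)$. If $a=m$, it moves to $t$.

For $1\le a\le m$ and $2\le j\le2m+1$, a **detour** leaves ring $2a$ at column $j$, follows a neighbouring ring for three edges, and returns at column $j+3$. It uses ring $2a+1$ if $j$ is even and ring $2a-1$ if $j$ is odd. Its interior avoids $P_0$. Let $Q(a,j)$ be the undirected 8-cycle formed by the detour and the three edges it bypasses.

If $I$ is a set of pairwise vertex-disjoint cycles $Q(a,j)$, taking their detours gives a total path $P_I$. Choose $I$ uniformly among all such sets.

Fix every variable outside these cycles to its value in $P_0$. At least $2m^2$ and at most $16m^2$ variables remain. By Section 3, it suffices to show that a balanced rectangle of accepted states contains $P_I$ with probability $2^{-\Omega(m)}$. Colour the remaining edges red and blue according to the partition of the rectangle.

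**Many cycles have both colours.** Define row $a$ as the sequence $Q(a,2),\dots,Q(a,2m+1)$. For $1\le b\le m$, define column $b$ as the sequence
$$Q(1,2b+1),\ Q(1,2b),\ Q(2,2b+1),\ Q(2,2b),\ \dots,\ Q(m,2b).$$
Consecutive cycles in a row or column share an edge. So a row or column that sees both colours contains a two-coloured cycle.

If one row is entirely red and another is entirely blue, all $m$ columns contain two-coloured cycles. Otherwise, say that no row is entirely blue. There are at least $2m^2/3$ blue edges, and a row has at most $16m$ edges. So at least $m/24$ rows see both colours. In both cases there are at least $m/24$ two-coloured cycles.

**The rectangle has small probability.** Let $\varphi_v$ be the number of selected red edges leaving $v$ minus the number entering $v$. All total paths have the same outdegree minus indegree at $v$. Since red parts can be exchanged inside the rectangle, $\varphi_v$ is constant on it.

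Let $N[Q]$ be the set of cycles that share a vertex with $Q$, including $Q$ itself. Then $|N[Q]|\le21$. We can therefore greedily choose two-coloured cycles $Q_1,\dots,Q_h$ with pairwise disjoint sets $N[Q_i]$, where $h=\Omega(m)$. On each $Q_i$, choose a vertex $v_i$ whose two edges in $Q_i$ have different colours.

The value $\varphi_{v_i}(P_I)$ depends only on $I\cap N[Q_i]$. Conditionally on $I\setminus N[Q_i]$, this intersection is uniform among at most $2^{21}$ possibilities. They always include $\emptyset$ and $\{Q_i\}$, which give different values of $\varphi_{v_i}$. So the value required by the rectangle has conditional probability at most $1-2^{-21}$. The conditioning determines $\varphi_{v_j}$ for all $j\ne i$. Hence the rectangle has probability at most $(1-2^{-21})^h=2^{-\Omega(m)}$. ∎

### 5.3 Matchings: lower bound

We prove Theorem 5(a), using the following result.

**Structure theorem** (Arora, Rao and Vazirani [10, Theorem 1]). *There are constants $c_1,c_2>0$ such that the following holds. Let $z_1,\dots,z_k$ be unit vectors whose squared distances satisfy the triangle inequality and $\sum_{i<j}\|z_i-z_j\|^2\ge8k^2/9$. Then there are two index sets of size at least $c_1k$ such that $\|z_i-z_j\|^2\ge c_2/\sqrt{\log k}$ whenever $i$ is in the first and $j$ is in the second.*

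**Terminals.** There is a set $W$ of $k$ vertices such that any two disjoint subsets $A,B\subseteq W$ of equal size are joined by $|A|$ vertex-disjoint paths. We recall the argument of Reed [11].

Let $W_0$ be a minimum hitting set of the bramble from Section 2.1, and let $W$ be any $k$-subset of it. If the paths do not exist, Menger's theorem gives an $A$–$B$ separator $Z$ with $|Z|<|A|$. The bramble elements avoiding $Z$ all lie in one component of $G-Z$, and this component misses $A$ or $B$, say $A$. Then $(W_0\setminus A)\cup Z$ is a smaller hitting set, a contradiction.

Call $U\subseteq V$ **balanced** if $k/3\le|U\cap W|\le2k/3$. Let $\mathcal X$ be the polytope of weights $x\ge0$ with $\sum_{e\ni v}x_e\le1$ at every vertex $v$.

**Lemma 7.** *There is a strictly positive rational $x\in\mathcal X$ such that $x(\delta(U))=\Omega(k/\mu)$ for every balanced $U$.*

*Proof.* At least $k/3$ disjoint paths cross each balanced set. So the constant weight $1/\Delta$ gives each balanced cut weight at least $k/(3\Delta)$.

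Now let $\nu$ be any distribution on balanced sets, and let $d(u,v)$ be the probability that $U\sim\nu$ separates $u$ from $v$. This is a pseudometric. Associate with $v$ the unit vector $z_v$ whose coordinate $U$ is $\sqrt{\nu(U)}$ if $v\in U$ and $-\sqrt{\nu(U)}$ otherwise. Then $\|z_u-z_v\|^2=4d(u,v)$. Each balanced set separates at least $2k^2/9$ pairs of $W$, so the structure theorem applies to $W$.

It gives disjoint sets $A,B\subseteq W$ of equal size at least $c_1k$, at $d$-distance at least $c_2/(4\sqrt{\log k})$. Join them by disjoint paths, and give weight $1/2$ to the edges of these paths. This defines $x^\nu\in\mathcal X$, and the triangle inequality gives
$$\mathbb E_{U\sim\nu}\,x^\nu(\delta(U))=\sum_{uv\in E}x^\nu_{uv}\,d(u,v)\ge\frac{c_1c_2k}{8\sqrt{\log k}}.$$
By the minimax theorem, a single $x'\in\mathcal X$ achieves this bound on every balanced $U$. We can take it rational, since it solves a rational linear program. The average of $x'$ and the constant weight $1/\Delta$ proves the lemma. ∎

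Set $p_e=x_e/(1+x_e)$. A matching $M$ drawn from $\mathcal P(\cdot\mid\mathbf p,\kappa_G)$ then has probability proportional to $\prod_{e\in M}x_e$.

**Lemma 8.** *For every $F\subseteq E$, we have $\Pr[M\cap F=\emptyset]\le\exp(-x(F)/4)$.*

*Proof.* Let $\mathsf Z(H)$ be the total weight of the matchings of a subgraph $H$. For each vertex $u$,
$$\mathsf Z(H)=\mathsf Z(H-u)+\sum_{uv\in E(H)}x_{uv}\,\mathsf Z(H-u-v)\le2\,\mathsf Z(H-u).$$
In the distribution on $H$, an edge $uv$ therefore has probability $x_{uv}\mathsf Z(H-u-v)/\mathsf Z(H)\ge x_{uv}/4$. Conditioning on the absence of an edge amounts to deleting it. Exposing the edges of $F$ one at a time gives the bound $\prod_{e\in F}(1-x_e/4)$. ∎

**Lemma 9.** *For every sound `DNNF` $C$, there is a family of at most $|C|+1$ balanced sets such that each accepted state is disjoint from $\delta(U)$ for some $U$ in the family.*

*Proof.* Put a unary $\lor$-node $g_0$ above the output, and declare $\mathrm{var}(g_0)=E$. A **certificate** at a node $g$ is a tree obtained by descending from $g$, keeping one child of each $\lor$-node and all children of each $\land$-node, without reaching $\bot$.

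For a certificate $T$ at $g$, let $M(T)$ be the set of edges of $\mathrm{var}(g)$ that do not occur negatively in $T$. By decomposability, no variable occurs in two leaves of $T$. So for a certificate at $g_0$, the state $M(T)$ is accepted and is a matching. Every accepted state is contained in such a matching, so it suffices to treat these.

Put $V(g_0)=V$. For any other node $g$, let $V(g)$ be the set of vertices covered by $M(T')$ for some certificate $T'$ at $g$.

Fix a certificate $T$ at $g_0$, and let $M=M(T)$. Call a vertex set $U$ **closed** if $M\cap\delta(U)=\emptyset$. Unions of closed sets are closed.

Let $g\neq g_0$ be a node of $T$. The variables of $\mathrm{var}(g)$ occur in $T$ only below $g$. Replacing the subtree at $g$ by any certificate $T'$ at $g$ therefore shows that $(M\setminus\mathrm{var}(g))\cup M(T')$ is a matching. Consequently:

> $(*)$ No edge of $M\setminus\mathrm{var}(g)$ touches $V(g)$, and every edge of $M\cap\mathrm{var}(g)$ lies inside $V(g)$.

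This also holds for $g_0$. In particular, $V(g)$ is closed for every node $g$ of $T$.

Call $g$ **heavy** if $|V(g)\cap W|>2k/3$. The node $g_0$ is heavy, and no leaf is heavy because $k\ge3$. Choose a heavy node $g$ of $T$ with no heavy child in $T$. We cover $V(g)$ by closed sets as follows.

- If $g$ is an $\land$-node, use the sets $V(h)$ of its children $h$.
- If $g$ is an $\lor$-node whose child in $T$ is $h$, put $F=\mathrm{var}(g)\setminus\mathrm{var}(h)$, so that $F\subseteq M$. Use $V(h)$, the endpoint pairs of the edges of $F$, and the singletons of the remaining vertices of $V(g)$. These last vertices are unmatched by $(*)$, applied to $g$ and $h$.

Each set in this list contains at most $2k/3$ terminals, and their union contains more. If one of them has at least $k/3$ terminals, it is balanced. Otherwise, adding them one at a time produces a balanced union. The list, and hence the chosen set, depends only on the $\land$-node $g$ or on the wire $(g,h)$. There are at most $|C|+1$ such choices. ∎

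Apply Lemmas 7 and 8 to each cut given by Lemma 9. A union bound proves Theorem 5(a). ∎

### 5.4 Matchings: upper bound

We prove Theorem 5(b), using two known results.

- There is $\varepsilon>0$ such that, for every even $N\ge4$, some cubic graph $X$ on $N$ vertices satisfies $|\delta(S)|\ge\varepsilon|S|$ whenever $|S|\le N/2$ [12].
- **Talagrand's inequality** [13] (see also [14, Theorem 1.2]). Let $A\subseteq\{0,1\}^q$ have density $\alpha$, and let $h_A(y)$ be the number of neighbours of $y$ outside $A$. Then $\sum_{y\in A}\sqrt{h_A(y)}\ge\sqrt2\,\alpha(1-\alpha)2^q$.

**Construction.** Let $r\ge3$ and $q=r^2$, and let $N$ be a multiple of $2r^r$. Index the $q$ directions of the cube $\{0,1\}^q$ by $[r]\times[r]$. Give each vertex $\sigma$ of $X$ a type in $[r]^r$, using all types equally often. Say that $\sigma$ **carries** the direction $(a,b)$ if the $a$-th entry of its type is $b$. Each vertex carries $r$ directions. A random vertex carries a given direction with probability $1/r$, and two given distinct directions with probability at most $1/r^2$.

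The graph $G^\circ$ has a copy $X_y$ of $X$, called a **cloud**, for each $y\in\{0,1\}^q$. For each cube edge $yy'$ and each $\sigma$ carrying its direction, it has an edge between the copies of $\sigma$ in $X_y$ and $X_{y'}$. Obtain $G$ by subdividing each edge between clouds with one **middle vertex**. The graph $G$ has maximum degree $r+3$ and $n=N2^q$ cloud vertices.

**Lemma 10.** *The treewidth of $G$ is at least $c_3n/r-1$, for an absolute constant $c_3>0$.*

*Proof.* It suffices to treat the minor $G^\circ$. Take a partition $(L,Z,R)$ as in Section 2.1. Let $A$ be the set of $y$ with $|L\cap X_y|\ge|R\cap X_y|$. Call a vertex of $X_y$ **bad** if $y\in A$ and it is not in $L$, or if $y\notin A$ and it is not in $R$.

In each cloud, the edges of $X_y$ leaving the smaller of the two sides all end in $Z$. That side therefore has at most $3|Z\cap X_y|/\varepsilon$ vertices. So the number $b$ of bad vertices is at most $(1+3/\varepsilon)|Z|$, and it suffices to prove that $b\ge n/(96r)$. We may assume $b<n/6$. Since $N|A|\le|L|+b$, and similarly for the complement of $A$, the density of $A$ lies in $[1/6,5/6]$.

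Consider a cube edge between $A$ and its complement. Each of its $N/r$ copies in $G^\circ$ has a bad endpoint. Assign the cube edge to an end $y$ whose cloud contains bad endpoints of at least half of these copies. Let $s_y$ be the number of cube edges assigned to $y$.

Fix $y$ with $s_y>0$. Choose $s=\min(s_y,r)$ of its assigned directions, and let $\xi(\sigma)$ count how many of them $\sigma$ carries. For a uniform vertex $\sigma$ of $X_y$,
$$\mathbb E[\xi\,\mathbf 1_{\rm bad}]\ge\frac{s}{2r},\qquad\mathbb E[\xi^2]\le\frac sr+\frac{s^2}{r^2}\le\frac{2s}r.$$
By Cauchy–Schwarz, at least a fraction $s/(8r)$ of $X_y$ is bad. Hence
$$b\ge\frac N{8r}\,\Sigma,\qquad\text{where }\Sigma=\sum_y\min(s_y,r).$$

It remains to show that $\Sigma\ge2^q/12$. Let $H=\{y:s_y\ge r\}$. The claim is immediate if $|H|\ge2^q/12$. Otherwise $A'=A\cup H$ has density in $[1/6,11/12]$. For $y\in H$ we have $\sqrt{h_{A'}(y)}\le\sqrt q=r$. A cube edge from $A\setminus H$ to the complement of $A'$ leaves $A$ and has both ends outside $H$, so it is assigned to a vertex outside $H$. Using $\sqrt h\le h$ for nonnegative integers and then Talagrand's inequality,
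$$\Sigma=r|H|+\sum_{y\notin H}s_y\ge\sum_{y\in A'}\sqrt{h_{A'}(y)}\ge\sqrt2\cdot\frac{11}{144}\,2^q\ge\frac{2^q}{12}.\qquad∎$$

**Lemma 11.** *The theory $\kappa_G$ has a `DNNF` of size $2^{O(n/r^2)}$ and a `d-DNNF` of size $2^{O(n\log r/r^2)}$.*

*Proof.* Let $Q$ be a subcube of dimension $d$. Call a middle vertex **inner** if both its neighbours lie in clouds of $Q$, and **outer** if exactly one does. For $d\geq1$, put $t_d=N2^d/d$.

Every matching has at most $N2^d$ edges at inner middle vertices, since each such edge covers a different cloud vertex of $Q$. So in some free direction $i$ it has at most $t_d$ of them. Let $T_i$ be the set of inner middle vertices of direction $i$, so that $|T_i|=N2^{d-1}/r$. Let $Q_0,Q_1$ be the two halves of $Q$ along $i$.

*The `DNNF`.* For a set $B$ of outer vertices, let $G[Q,B]$ be the subgraph induced by the clouds of $Q$, the inner middle vertices, and $B$. We compile its matchings by induction on $d$. Let $S(d)$ bound the size obtained for all $Q$ and $B$.

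For $d=0$, the graph is one cloud with pendant edges. List the at most $2^{3N/2}$ matchings of the cloud. For each of them, allow no pendant edge at a covered vertex and at most one at each other vertex. This gives $S(0)=2^{O(N)}$.

For $d\ge1$, a map $\theta:T_i\to\{0,1\}$ sends each vertex of $T_i$ to one of the two halves. It **suits** a matching if every matched vertex of $T_i$ is sent to the half containing its partner. If at most $t_d$ vertices of $T_i$ are matched, a uniform $\theta$ suits the matching with probability at least $2^{-t_d}$.

Matchings impose at most $3^{|T_i|}$ different requirements on $\theta$. Draw $\lceil2|T_i|2^{t_d}\rceil$ independent maps. A given requirement on at most $t_d$ vertices is missed by all of them with probability at most $e^{-2|T_i|}<3^{-|T_i|}$. So some family $\Theta_i$ of this size meets all such requirements.

Take the disjunction, over the free directions $i$ and the maps $\theta\in\Theta_i$, of the conjunction of:

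- the circuits for $G[Q_j,B_j\cup\theta^{-1}(j)]$ for $j=0,1$, where $B_j$ consists of the vertices of $B$ adjacent to a cloud of $Q_j$;
- the negations of the $|T_i|$ edges that belong to neither of these subgraphs.

The two subgraphs are vertex-disjoint. So the conjunction is decomposable and accepts only matchings. Every matching is accepted for a suitable $i$ and $\theta$. Moreover,
$$\log S(d)\le\log S(d-1)+t_d+O(\log(N2^d)).$$
Since $\sum_{d\le q}2^d/d=O(2^q/q)$, we obtain $\log S(q)=O(n/q+N+q\log n)=O(n/r^2)$.

*The `d-DNNF`.* We now index circuits by $(Q,K,\mathbf c)$, where $K$ is a set of cloud vertices of $Q$ and $\mathbf c$ is a vector of nonnegative integers indexed by the free directions. The circuit accepts the matchings of $G[Q,\emptyset]$ that avoid $K$ and have exactly $c_i$ edges at $T_i$, for each $i$. It is $\bot$ if $\sum_ic_i>N2^d$. For $d=0$, it lists the matchings.

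Otherwise, let $i$ be the first direction that minimizes $c_i$, so that $c_i\le t_d$. Take a disjunction over two choices: the matching $F$ of $c_i$ edges at $T_i$ avoiding $K$, and the splitting of the other counts between $Q_0$ and $Q_1$. Each disjunct selects exactly $F$ among the edges at $T_i$, and calls the circuits of the two halves with the cloud endpoints of $F$ added to $K$. An accepted matching determines both choices, so the disjunction is deterministic.

There are $N2^d/r$ edges at $T_i$. The number of choices for $F$ is thus at most $2^{t_d}$ if $d<r$, and at most $(ed/r)^{t_d}\le(er)^{t_d}$ if $d\ge r$. There are at most $(n+1)^q$ splittings. The output is the deterministic disjunction over the at most $(n+1)^q$ vectors $\mathbf c$ for the whole cube, with $K=\emptyset$. Summing as before, the logarithm of the size is
$$O\big((n/q)\log r+N+q^2\log n\big)=O(n\log r/r^2).\qquad∎$$

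**Choice of parameters.** If $\mu<6$, take a cubic expander with $O(k)$ vertices and treewidth at least $k$, and list its $2^{O(k)}$ matchings.

Otherwise let $r=\lfloor\mu/2\rfloor$. Then $r+3\le\Delta$, and $2r^r2^q\le2\cdot2^{2r^2}\le2\sqrt k$. Let $N$ be the least multiple of $2r^r$ for which $c_3n/r\ge k+1$. Then $n=O(rk)$. Lemma 10 gives treewidth at least $k$, and Lemma 11 gives the claimed sizes.

Finally, deleting an edge lowers the treewidth by at most one, and corresponds to fixing a variable. So in both cases we can make the treewidth exactly $k$. ∎

## 6 Related work

**Treewidth lower bounds.** Amarilli et al. [2] prove a $2^{\Omega(k)}$ bound for monotone `CNF` of bounded arity and degree. Korhonen [15] proves a $2^{\Omega(k/\Delta)}$ bound for tropical circuits computing maximum weight independent sets. Applied to line graphs, his result is the counterpart of the case $\mu=\Delta$ of Theorem 5(a), and Lemma 9 adapts his use of gate supports. His tight examples are clique blow-ups, which do not settle the question for matchings in terms of the treewidth of $G$. The sparsifiers of Chekuri and Chuzhoy [3] remove the degree assumption at a polylogarithmic loss. Amarilli and Monet [16] prove complementary conditional hardness results for weighted counting of matchings.

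**Expansion.** Lemma 7 follows the use of the structure theorem for vertex separators [17] and for reweighted expansion [18]. The way Lemma 10 trades vertex boundaries against edge boundaries follows Kahn and Park [14]. The random maps in Lemma 11 use the idea behind the protocol for sparse set disjointness [19].

**Directed width.** Proposition 1 turns the decomposition and dynamic programming method of Johnson et al. [6] into a circuit. Counting paths at bounded directed treewidth is already covered by de Oliveira Oliveira [20]. The new part of Theorem 3 is the converse direction.

**Determinants.** The expansion in Theorem 4 is classical and underlies Mason's gain formula [21]. Valiant [22] and Jerrum and Snir [23] showed that determinants can beat monotone circuits, for planar perfect matchings and for spanning trees respectively. Theorem 4 exhibits this phenomenon within the simple path language.

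## 7 Conclusion

We have replaced the two graph-based compilation results of [1] by sharp boundaries. For simple paths on butterfly-minor-closed classes, compilation is possible exactly at bounded directed treewidth, and all four reasoning problems remain tractable on some digraphs beyond that boundary. For matchings, the best lower bound in terms of treewidth and degree has exponent $\Theta(k/\min(\Delta,\sqrt{\log k}))$.

Three questions remain. Our bounds for `d-DNNF` on matchings differ by a factor $\log(2\mu)$ in the exponent, which is $O(\log\log k)$. Theorem 5 is optimal in terms of $k$ and $\Delta$, but it does not give the exponent of each individual graph up to a constant factor. Finally, Theorem 3 classifies compilability, and the corresponding classification of tractability is open.
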